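# Monotone response for covariance matrices: a threshold for sharpness and the statistical price of crossing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurisu, Okamoto and Otsu (2026) bound the counterfactual mean of a covariance-matrix outcome by applying scalar bounds to each quadratic form. We determine how far these bounds can be improved, and how much data the improvement requires. We assume monotone treatment response and selection in the Loewner order, finitely many treatments, and a target treatment below the highest one. Let the outcomes be $m\times m$ with $m\ge2$. Suppose that the observed eigenvalues, measured from the floor of the outcome space, lie in $[a,b]$, and put $\kappa=b/a$. The bounds are sharp in every such population if and only if $\kappa\le4$. For $\kappa>4$, the distance from the observed mean to the lower bound can shrink by the factor $4/\kappa$, and by no more. With $N$ observations and treatment probabilities bounded away from zero, the minimax rate for the sharp lower bound jumps at the same threshold, from $N^{-1/2}$ to $\min\{1,(m^2/N)^{1/4}\}$. For $\kappa\ge5$ and small $\gamma$, error $\gamma b$ takes of order $\kappa^2m^2/\gamma^4$ observations when one treatment lies above the target. It takes of order $\kappa^4m^2/\gamma^4$ when several do and $m\ge3$.

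## 1. Introduction

Under monotone treatment response (MTR) and monotone treatment selection (MTS), an observed difference between two treatment groups is the sum of a nonnegative causal effect and a nonnegative selection effect. For a scalar outcome, the data never exclude the possibility that the whole difference is causal. This is why the bounds of Manski and Pepper (2000), which build on Manski (1997), are sharp. They are also easy to estimate, since they involve only group means.

Kurisu, Okamoto and Otsu (2026), henceforth KOO, carry these bounds over to outcomes in metric spaces by applying them to each coordinate of an embedding. They prove sharpness results for compositions, distributions and intervals. Their remaining example is the covariance matrix under the Loewner order, for which their results give only an outer set. The Loewner order is far from being a lattice order (Kadison, 1951), so some loss is to be expected. That observation does not tell us when the loss occurs, how large it is, or whether a sample can recover it.

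This paper answers these questions under joint MTR and MTS, for matrices of size $m\ge2$ and a target treatment below the highest one. The answers depend on $\kappa$, the ratio of the largest to the smallest eigenvalue that can be observed, both measured from the floor of the outcome space.

First, the coordinatewise bounds are sharp whenever $\kappa\le4$, in every dimension and for any finite number of treatments. For $\kappa>4$, at least the fraction $4/\kappa$ of the observed differences can be causal, and we construct populations in which no larger fraction can.

Second, when treatment probabilities are bounded away from zero, we find the minimax risk for the sharp bound up to constant factors. For fixed $\kappa\le4$ it is of order $N^{-1/2}$, whatever the dimension. For fixed $\kappa>4$ it is of order $\min\{1,(m^2/N)^{1/4}\}$. We also find the dependence on $\kappa$, except when $m=2$ and several treatments lie above the target.

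Third, there are populations in which the improvement is as large as possible but cannot be certified. Unless $N$ is at least of order $m^2$, every uniformly valid lower confidence limit lies at or below the coordinatewise bound with nearly its nominal probability.

The closest earlier result is Lemma B.1 of KOO. It lifts any ordered family of mean quantile functions to an ordered family of individual quantile functions, and it underlies their MTR–MTS sharpness theorem for distributions. Our first result measures how much of this lifting survives for matrices. Its proof uses the shorted operator of Anderson (1971) and the chord inequality behind the matrix Kantorovich inequality (Marshall and Olkin, 1990). Describing sharp sets through expected support functions is standard (Beresteanu, Molchanov and Molinari, 2011). For rank-one outcomes, the sets that arise here are the zonoids studied by Aubrun and Lancien (2016), and our sampling lemma follows their strategy of combining a net with a deviation inequality.

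Irregularity of optimization-based bounds is also known in general terms. Voronin (2025) shows that the value of an estimated linear program need not be uniformly estimable. Sturm (2000) gives Hölder error bounds for linear matrix inequalities, with an exponent that halves with each degree of singularity. In our problem the exponent stays at $1/2$ however many treatments there are, and we obtain matching statistical lower bounds.

Section 2 sets up the model. Section 3 treats identification, and Section 4 treats estimation and inference. Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. MTR and MTS for covariance matrices

Write $A\preceq B$ if $B-A$ is positive semidefinite, and let $A_+$ be the positive part of a symmetric matrix $A$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$.

In Example 3.2 of KOO, outcomes are real symmetric $m\times m$ matrices $A\succeq\varepsilon I$, where the floor $\varepsilon$ is known. The Fréchet mean is the ordinary expectation. We subtract $\varepsilon I$ from all outcomes, so that the outcome space is the positive semidefinite cone.

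The treatment $D$ takes values in $\{0,\dots,K\}$, with $p_d=\mathbb P[D=d]>0$. The potential outcomes $Y(s)\succeq0$ are square integrable, and we observe $D$ and $Y=Y(D)$.

**Assumption 2.1 (MTR).** $Y(0)\preceq\dots\preceq Y(K)$ almost surely.

**Assumption 2.2 (MTS).** For each $s$, the map $d\mapsto\mathbb E[Y(s)\mid D=d]$ is nondecreasing in the order $\preceq$.

Put $M=\mathbb E[Y]$, $M_d=\mathbb E[Y\mid D=d]$ and $\Delta_d=M_d-M_{d-1}$. The two assumptions imply $\Delta_d\succeq0$ for all $d\geq 1$. Conversely, if these inequalities hold, then $Y(s)=Y$ satisfies both assumptions.

**Definition 2.1.** For $0<a<b$, let $\mathcal P(a,b)$ be the set of laws of $(Y,D)$ such that $aI\preceq Y\preceq bI$ almost surely, every $p_d>0$, and every $\Delta_d\succeq0$. Write $\kappa=b/a$.

The numbers $a$ and $b$ describe the observed outcomes only. They place no restriction on counterfactual outcomes.

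### 2.2. Coordinatewise and sharp bounds

Fix a target $t$, and let $\mathcal S(P)$ be the sharp identified set of $\mathbb E[Y(t)]$ when $(Y,D)\sim P$. Proposition 1(iv) of KOO places every element of $\mathcal S(P)$, in the Loewner order, between
$$
\underline M=\sum_dp_dM_{d\wedge t}\qquad\text{and}\qquad\overline M=\sum_dp_dM_{d\vee t}.
$$
Following their Definition 4.1, we call such a bound *uniformly sharp* if it belongs to $\mathcal S(P)$. Lemma A.1 shows that $\overline M$ always does. If $t=K$, so does $\underline M=M$. We therefore study the lower bound and assume $t<K$ throughout.

Fix a unit vector $u$. When $Y$ is a covariance matrix of returns, $u^\top Yu$ is the variance of the portfolio $u$. The coordinatewise and sharp lower bounds on $u^\top\mathbb E[Y(t)]u$ are
$$
\ell(P)=u^\top\underline Mu,\qquad\theta(P)=\min_{S\in\mathcal S(P)}u^\top Su.
$$
We measure both from the observed mean:
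$$
\bar g(P)=u^\top Mu-\ell(P),\qquad g(P)=u^\top Mu-\theta(P).
$$
With a binary treatment, $\bar g/p_1=u^\top(M_1-M_0)u$ is the raw difference between the groups. The ratio $g/p_1$ is the sharp upper bound on the average effect on the treated.

## 3. Identification

The following proposition gives the exact extent to which the coordinatewise bound can be improved.

**Proposition 1.** *Let $c=\min\{1,4/\kappa\}$.*

**(i)** *For every $P\in\mathcal P(a,b)$, the matrix $M-c(M-\underline M)$ belongs to $\mathcal S(P)$. Hence*
$$
c\,\bar g(P)\le g(P)\le\bar g(P).
$$
*In particular, $\underline M$ is uniformly sharp if $\kappa\le4$.*

**(ii)** *Suppose that $m\ge2$ and $\kappa>4$. For any positive treatment probabilities, there is a finitely supported $P^*\in\mathcal P(a,b)$ with $g(P^*)=(4/\kappa)\,\bar g(P^*)>0$.*

A small example shows where the loss comes from. Let $K=1$, $a=1$ and $b=8$. Suppose that the untreated have mean $\operatorname{diag}(1,4)$ and that the treated have
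$$
Y=\begin{pmatrix}5&\pm\sqrt{12}\\\pm\sqrt{12}&4\end{pmatrix},
$$
with both signs equally likely. The group means agree in the second variance. MTR and MTS then force the effect on that variance to vanish for almost every treated unit. Individual effects are positive semidefinite, so they must have the form $\operatorname{diag}(w,0)$. The requirement $Y(0)\succeq0$ now gives $w\le2$. The observed difference in the first variance is $4$, so at least half of it is selection.

**Remark 3.1.** No valid bound that depends only on $(p_d,M_d)_d$ improves on $\underline M$. If $Y=M_D$ almost surely, then $Y(s)=M_{D\wedge s}$ satisfies both assumptions and attains $\underline M$. Any improvement must use heterogeneity within the groups.

### 3.1. Numerical illustration

The loss also occurs for ordinary sample covariance matrices. Let $K=1$ and $\varepsilon=0$. Given $D=d$, let $Y=\nu^{-1}\sum_{l=1}^\nu x_lx_l^\top$, where the $x_l$ are independent $N(0,M_d)$. Suppose that the groups differ by one factor, so that $M_0=I$ and $M_1=I+vv^\top$ with $u^\top v\neq0$.

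By Lemma A.1, the individual effects among the treated have the form $w\,vv^\top$, subject only to $w\ge0$, $\mathbb E[w]\le1$ and $w\,vv^\top\preceq Y$. If $\nu<m$, then $v$ almost surely lies outside the range of $Y$, so $w=0$. If $\nu\ge m$, the last constraint reads $w\le1/(v^\top Y^{-1}v)$. In that case $\nu\,v^\top M_1^{-1}v/(v^\top Y^{-1}v)\sim\chi^2_{\nu-m+1}$ (Muirhead, 1982, Theorem 3.2.12). Therefore
$$
\frac g{\bar g}=\min\left\{1,\ \frac{(\nu-m+1)_+}{\nu\,v^\top M_1^{-1}v}\right\}.
$$
For a month of daily returns ($\nu=21$) and $\|v\|=2$, this gives the following values.

| Number of assets $m$ | 5 | 10 | 15 | 20 | 22 or more |
|---|---|---|---|---|---|
| Largest causal share $g/\bar g$ | 1 | 0.71 | 0.42 | 0.12 | 0 |

## 4. Estimation and inference

Suppose that we observe $N$ independent draws from $P$. For $0<\pi\le1/(K+1)$, let $\mathcal P_\pi(a,b)$ consist of the laws in $\mathcal P(a,b)$ with every $p_d\ge\pi$. The minimax risk for the sharp bound is
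$$
\mathcal R_N=\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_\pi(a,b)}\mathbb E_P|\tilde\theta-\theta(P)|.
$$

We use two estimators, writing hats for sample proportions and means. The first is the coordinatewise estimator $\hat\ell=\sum_d\hat p_d\,u^\top\hat M_{d\wedge t}u$. The second is $\hat\theta=u^\top\hat Mu-\hat g$, where $\hat g$ is the value of the semidefinite program
$$
\max\ \sum_{d>t}\hat p_d\,u^\top F_du\quad\text{subject to}\quad0\preceq W_i\preceq Y_i,\qquad F_d\preceq F_{d-1}+(\hat M_d-\hat M_{d-1})_+\quad(d>t).
$$
Here $F_t=0$, and for $d>t$ the matrix $F_d$ is the average of the $W_i$ with $D_i=d$. If some group is empty, we set both estimators equal to $a$.

**Proposition 2.** *Let $j=\min\{K-t,2\}$ and*
$$
\rho_N=\frac{b-a}{\sqrt N}+b\,\min\left\{\Big(1-\frac4\kappa\Big)_+,\ \ \kappa^{j/2}\Big(\frac{m^2}N\Big)^{1/4}\right\}.
$$
*There is a constant $C$, depending only on $\pi$, such that the following hold for all $N\ge1$ and $0<a<b$.*

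**(i)** *If $m\ge j+1$, then $\mathcal R_N\ge\rho_N/C$. If $m=j=2$, the same holds with $j$ replaced by $1$ in $\rho_N$.*

**(ii)** *For every $m$, we have $\mathcal R_N\le C\rho_N$. More precisely, for every $P\in\mathcal P_\pi(a,b)$,*
$$
\mathbb E_P|\hat\ell-\theta(P)|\le\frac{C(b-a)}{\sqrt N}+b\Big(1-\frac4\kappa\Big)_+,\qquad
\mathbb E_P|\hat\theta-\theta(P)|\le Cb\,\kappa^{j/2}\Big(\frac{m^2}N\Big)^{1/4}.
$$

The threshold for sharpness is thus also the threshold for uniform root-$N$ estimation. Suppose that $\kappa\ge5$, that $m\ge j+1$, and that $\gamma$ is below a constant depending on $\pi$. Then the sample size needed for error $\gamma b$ is of order
$$
\frac{\kappa^2m^2}{\gamma^4}\quad\text{if }K-t=1,\qquad\qquad\frac{\kappa^4m^2}{\gamma^4}\quad\text{if }K-t\ge2.
$$
Letting $a\downarrow0$ shows that, without a margin between the observed outcomes and the floor, no estimator is uniformly consistent. This is so even for bounded $2\times2$ matrices and a binary treatment.

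The slow rate has a simple source. Suppose that the group means differ by $\delta$ in each direction orthogonal to $u$. Each treated unit can then tilt its effect away from $u$ in a direction of its own, and the constraint on the mean allows a tilt of order $\sqrt{m\delta}$. The sharp bound moves linearly in the tilt, while the data reveal $\delta$ only up to $N^{-1/2}$. A second treatment level amplifies this sensitivity by $\sqrt\kappa$. Part (ii) shows that further levels do not raise the power of $\kappa$.

The same mechanism limits inference in the populations where the improvement is largest.

**Proposition 3.** *Let $m\ge3$ and $\kappa>4$, and let $P^*$ be the law constructed for Proposition 1(ii). Suppose that a statistic $\hat L$ satisfies*
$$
\mathbb P\big[\hat L\le u^\top\mathbb E[Y(t)]u\big]\ge1-\alpha
$$
*in every model that obeys Assumptions 2.1 and 2.2 and whose observed law is in $\mathcal P(a,b)$. Then*
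$$
\mathbb P_{P^*}\big[\hat L\le\ell(P^*)\big]\ge1-\alpha-\frac{\sqrt N}{m-1}.
$$

When $N=o(m^2)$, a uniformly valid confidence limit must therefore cover the coordinatewise bound at $P^*$ with asymptotic probability at least $1-\alpha$. This holds even though that bound overstates the possible causal effect by the factor $\kappa/4$.

## 5. Conclusion

Under joint MTR and MTS in the Loewner order, the coordinatewise bounds of KOO are sharp when $\kappa\le4$. Above this threshold, and for $m\ge2$, the distance from the observed mean to the lower bound can shrink by exactly the factor $4/\kappa$. Uniformly over populations, the improved bound can be learned only at a fourth-root rate, and only from samples at least of order $m^2$. We have not treated monotone instruments. The dependence of the risk on $\kappa$ also remains open when $m=2$ and $K-t\ge2$.

## Appendix A. Construction of the sharp bound

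Let $\mu$ be the law of a square integrable random matrix $Y\succeq0$, and define
$$
\mathcal Z(\mu)=\{\mathbb E[W]:\ 0\preceq W\preceq Y\text{ almost surely}\}.
$$
Replacing $W$ by $\mathbb E[W\mid Y]$, we may take $W$ to be a function of $Y$. These functions form a closed, bounded, convex subset of $L^2(\mu)$, which is weakly compact. Hence $\mathcal Z(\mu)$ is compact and convex. It contains $0$.

For symmetric $A$, put
$$
\phi_A(Y)=\max\{\operatorname{tr}(AW):0\preceq W\preceq Y\}.
$$
The maximum is attained at $Y^{1/2}\Pi Y^{1/2}$, where $\Pi$ projects onto the positive eigenspace of $Y^{1/2}AY^{1/2}$. This maximizer is measurable, so the support function of $\mathcal Z(\mu)$ is $h_\mu(A)=\mathbb E[\phi_A(Y)]$.

The function $\phi_A(Y)$ is nondecreasing and positively homogeneous in each of $A$ and $Y$. Consequently, if $\mu$ is supported on the Loewner interval $[aI,bI]$, then on that interval
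$$
a\operatorname{tr}A_+\le\phi_A(Y)\le b\operatorname{tr}A_+\le\kappa\,h_\mu(A).\tag{1}
$$

Let $\mu_d$ be the law of $Y$ given $D=d$. With $F_t=0$, consider the program
$$
\max\ \sum_{d>t}p_d\,u^\top F_du\quad\text{subject to}\quad F_d\in\mathcal Z(\mu_d),\quad F_d\preceq F_{d-1}+\Delta_d\quad(d>t).\tag{2}
$$
Because $\Delta_d\succeq0$, multiplying all the $F_d$ by a common factor in $[0,1]$ preserves each constraint.

**Lemma A.1.** *Suppose that $Y$ is square integrable and every $\Delta_d\succeq0$. Then $\overline M\in\mathcal S(P)$, and $M-\sum_{d>t}p_dF_d\in\mathcal S(P)$ for every $(F_d)$ feasible in (2). The value of (2) is $g(P)$.*

## Appendix B. Proofs

**Proof of Lemma A.1.** Put $Y(s)=Y+(M_t-M_D)\mathbf 1\{D<t\le s\}$. This process reproduces the data and satisfies MTR. Its conditional means are $M_d$ for $s<t$ and $M_{d\vee t}$ for $s\ge t$. So it satisfies MTS and attains $\overline M$.

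Next let $(F_d)$ be feasible, with $F_d=\mathbb E[W_d(Y)\mid D=d]$ and $0\preceq W_d(Y)\preceq Y$. Put
$$
Y(s)=Y-W_D(Y)\mathbf 1\{s\le t<D\}.
$$
This process is positive semidefinite, reproduces the data and satisfies MTR. For $s>t$ its conditional means are the $M_d$. For $s\le t$ they are $M_0,\dots,M_t,M_{t+1}-F_{t+1},\dots,M_K-F_K$, which are ordered by the constraints in (2). So MTS holds, and $\mathbb E[Y(t)]=M-\sum_{d>t}p_dF_d$.

Conversely, take any admissible model and put $F_d=\mathbb E[Y-Y(t)\mid D=d]$ for $d\ge t$. MTR and $Y(t)\succeq0$ give $F_d\in\mathcal Z(\mu_d)$, and MTS gives $F_d\preceq F_{d-1}+\Delta_d$. Since $Y(t)\succeq Y$ on $\{D\le t\}$, we have $\mathbb E[Y(t)]\succeq M-\sum_{d>t}p_dF_d$. ∎

**Building blocks for the examples.** After a rotation we may take $u=e_1$. For $x\in[a,b]$ and a unit vector $\omega\in\mathbb R^k$, define
$$
J(x,\omega)=\begin{pmatrix}a+b-x&\tau\omega^\top\\\tau\omega&xI_k\end{pmatrix},\qquad\tau=\sqrt{(x-a)(b-x)}.
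$$
On the span of $e_1$ and $(0,\omega)$, this matrix has trace $a+b$ and determinant $ab$. On the orthogonal complement it equals $xI$. Hence $aI\preceq J(x,\omega)\preceq bI$. We always draw $\omega$ uniformly from the $2k$ signed coordinate vectors, so that $\mathbb E[J(x,\omega)]=\operatorname{diag}(a+b-x,\,xI_k)$.

The vector $y=(1,-\tau\omega/x)$ satisfies $y^\top J(x,\omega)y=ab/x$ and $e_1=y+(\tau/x)(0,\omega)$. Let $0\preceq W\preceq J(x,\omega)$, and let $W_*$ be its lower $k\times k$ block. The triangle inequality for the seminorm defined by $W$ gives
$$
\sqrt{W_{11}}\le\sqrt{ab/x}+(\tau/x)\sqrt{\omega^\top W_*\omega}.\tag{3}
$$

In the other direction, put $v=(\tau/\sqrt x,\sqrt x\,\omega)$. Then $J(x,\omega)\succeq(ab/x)e_1e_1^\top+vv^\top$. For $\sigma\in[0,1]$, let $w=\sqrt{(1-\sigma^2)ab/x}\;e_1+\sigma v$. By Cauchy–Schwarz and the symmetry of $\omega$,
$$
ww^\top\preceq J(x,\omega),\qquad\mathbb E[ww^\top]=\operatorname{diag}\big(w_1^2,\ (\sigma^2x/k)I_k\big).\tag{4}
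$$
If $x=2a$, $\kappa>4$ and $\sigma\le1/2$, then
$$
w_1^2=\frac b2-a\sigma^2+2\sigma\sqrt{(1-\sigma^2)\,\frac b2\Big(\frac b2-a\Big)}\ \ge\ \frac b2+\frac{b\sigma}3.\tag{5}
$$

In each family $(P_\delta)$ below, only the law of one variable $\xi\in\{a,b\}$ depends on $\delta$, and $\mathbb E[\xi]=\bar x-\delta$ for a fixed $\bar x$. The chi-square divergence of this law from the one with $\delta=0$ is $\delta^2/\{(\bar x-a)(b-\bar x)\}$, and it bounds the Kullback–Leibler divergence. Pinsker's inequality gives
$$
\operatorname{TV}(P_\delta^N,P_0^N)\le\delta\sqrt{\frac N{2(\bar x-a)(b-\bar x)}}.\tag{6}
$$
The right side is at most $2\delta\sqrt N/b$ whenever $(\bar x-a)(b-\bar x)\ge b^2/8$.

**Proof of Proposition 1.** *Proof of part (i).* We first show that, for $aI\preceq Y\preceq bI$ and symmetric $A$,
$$
\phi_A(Y)\ge\frac4\kappa\operatorname{tr}\{A_+(Y-aI)\}.\tag{7}
$$
This is trivial if $A_+=0$. Otherwise, let the columns of $U$ be an orthonormal basis of the positive eigenspace of $A$, and consider the shorted operator
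$$
W=U(U^\top Y^{-1}U)^{-1}U^\top.
$$
The matrix $Y^{-1/2}WY^{-1/2}$ is an orthogonal projection, so $0\preceq W\preceq Y$.

Since $(y-a)(b-y)\ge0$ on $[a,b]$, we have $abY^{-1}\preceq(a+b)I-Y$. Put $B=U^\top(Y-aI)U$, whose spectrum lies in $[0,b-a]$. Then
$$
(U^\top Y^{-1}U)^{-1}\succeq ab\,(bI-B)^{-1}\succeq\frac{4a}bB,
$$
where the last step uses $y(b-y)\le b^2/4$. Taking the trace against $U^\top AU\succeq0$ proves (7).

Now let $d>t$. We have $0\preceq M_d-M_t\preceq M_d-aI$. Integrating (7) gives, for every symmetric $A$,
$$
h_{\mu_d}(A)\ge c\operatorname{tr}\{A_+(M_d-aI)\}\ge c\operatorname{tr}\{A_+(M_d-M_t)\}\ge c\operatorname{tr}\{A(M_d-M_t)\}.
$$
Hence $F_d=c(M_d-M_t)$ lies in $\mathcal Z(\mu_d)$. Also $F_d-F_{d-1}=c\Delta_d\preceq\Delta_d$. Since $\sum_{d>t}p_dF_d=c(M-\underline M)$, Lemma A.1 proves the first claim and gives $g\ge c\bar g$. Summing the constraints in (2) shows that every feasible point has $F_d\preceq M_d-M_t$, so $g\le\bar g$.

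*Proof of part (ii).* Let $k=m-1$, $\bar x=b/2$ and $q=\mathbb P[D>t]$. Define $P_\delta$ by
$$
Y=\operatorname{diag}(a,\xi I_k)\ \text{ if }D\le t,\qquad Y=J(b/2,\omega)\ \text{ if }D>t.\tag{8}
$$
Here and below, the auxiliary variables are independent of each other and of $D$. Then $\Delta_{t+1}=\operatorname{diag}(b/2,\delta I_k)$, and the other $\Delta_d$ vanish. Take $P^*=P_0$, for which $\bar g=qb/2$.

Every feasible $F_d=\mathbb E[W]$ has a zero lower block, so $W_*=0$ almost surely. By (3), $W_{11}\le2a$. Thus $g\le2aq=(4/\kappa)\bar g$, and part (i) gives equality. ∎

**Proof of Proposition 2.** *Proof of part (i).* Take $p_d=1/(K+1)\ge\pi$. We use Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2): if $\operatorname{TV}(P_\delta^N,P_0^N)\le1/2$, then $\mathcal R_N\ge|\theta(P_\delta)-\theta(P_0)|/4$. It suffices to treat the two terms of $\rho_N$ separately.

*Step 1 (The parametric term).* Let $Y=\xi I$, with $\bar x=(a+b)/2$ and $\delta=(b-a)/(4\sqrt N)$. All $\Delta_d$ vanish, so $\theta=\mathbb E[\xi]$. By (6), $\mathcal R_N\ge\delta/4$. This completes the proof for $\kappa\le4$, so assume $\kappa>4$.

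*Step 2 (The bound with $j=1$).* Let $k=m-1$. Let $x$ be uniform on $\{2a,b/2\}$, with mean $\bar x=a+b/4$. Put
$$
Y=\operatorname{diag}(a,\xi I_k)\ \text{ if }D\le t,\qquad Y=J(x,\omega)\ \text{ if }D>t.
$$
Then $\Delta_{t+1}=\operatorname{diag}(3b/4-a,\ \delta I_k)$, and the other $\Delta_d$ vanish. For $\delta=0$, inequality (3) gives $(F_d)_{11}\le\mathbb E[ab/x]=b/4+a$ at every feasible point.

Now set
$$
\sigma=\tfrac12\min\{1,\sqrt{\kappa k}\,N^{-1/4}\},\qquad\delta=\frac{a\sigma^2}k\le\frac b{4\sqrt N}.
$$
Then $\bar x-\delta\ge a$, so $P_\delta$ is well defined. Let $W=ww^\top$ when $x=2a$. Let $W=2a\,e_1e_1^\top$ when $x=b/2$, which is (4) with $\sigma=0$. By (4) and (5),
$$
\mathbb E[W]=\operatorname{diag}(y,\delta I_k)\quad\text{with}\quad y\ge b/4+a+b\sigma/6.
$$
If $y>3b/4-a$, scale this matrix down until its first entry equals $3b/4-a$. Using the resulting matrix for every $F_d$ is feasible in (2). Therefore
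$$
g(P_\delta)-g(P_0)\ge\pi b\min\Big\{\frac\sigma6,\ \frac12\Big(1-\frac4\kappa\Big)\Big\}.
$$
The entry $M_{11}$ does not depend on $\delta$, so the values of $\theta$ differ by the same amount. Moreover $(\bar x-a)(b-\bar x)\ge b^2/8$, so (6) bounds the total variation by $1/2$. Since $k\ge m/2$, this proves the bound with $j=1$ for all $m\ge2$ and $K>t$.

*Step 3 (The bound with $j=2$).* Let $K-t\ge2$ and $m\ge3$. By Step 2 we may assume $\kappa\ge1000$. Put
$$
k=m-2,\qquad\eta=\frac{48a}{b-2a}\le\frac{50}\kappa,\qquad\bar x=2a\eta+\frac{(1-\eta)b}2.
$$
Using blocks of sizes $1,1,k$, define $P_\delta$ as follows.

- If $D\le t$, then $Y=\operatorname{diag}(a,a,\xi I_k)$.
- If $D=t+1$, then $Y=\operatorname{diag}(a,J(2a,\omega))$ with probability $\eta$, and $Y=\operatorname{diag}(a,a,(b/2)I_k)$ otherwise.
- If $D\ge t+2$, then $Y=\operatorname{diag}(J(49a,\omega'),bI_k)$, where $\omega'$ is a uniform sign.

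The only nonzero differences of means are
$$
\Delta_{t+1}=\operatorname{diag}(0,48a,\delta I_k),\qquad\Delta_{t+2}=\operatorname{diag}(b-49a,0,(b-\bar x)I_k).
$$

Let $\mathcal Z'$ be the set $\mathcal Z$ for the law of the $2\times2$ matrix $J(49a,\omega')$. For $s\geq 0$, put
$$
f(s)=\max\{G_{11}:G\in\mathcal Z',\ G_{22}\le s\}.
$$
The set $\mathcal Z'$ is convex and invariant under a change of sign of the off-diagonal entry. So $f$ is concave, and the maximum is attained at a diagonal matrix. Taking $W=J(49a,\omega')$ gives $f(49a)=b-48a$. By (3), Minkowski's inequality and $\tau^2\le49ab$, we have $f(25a)\le(1/7+5/7)^2b$. Hence $f(49a)-f(25a)\ge b/5$, and concavity gives
$$
f(25a+16a\sigma)\ge f(25a)+b\sigma/10\qquad(0\le\sigma\le1).\tag{9}
$$

Suppose first that $\delta=0$, and take any feasible point. Then $(F_{t+1})_{11}=0$ and the last block of $F_{t+1}$ vanishes. Applying (3) to the last $k+1$ coordinates gives
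$$
(F_{t+1})_{22}\le\eta b/2+(1-\eta)a=25a.
$$
For $d\ge t+2$ it follows that $(F_d)_{22}\le25a$. The upper left $2\times2$ block of $F_d$ lies in $\mathcal Z'$, so $(F_d)_{11}\le f(25a)$. Thus $g(P_0)\le q'f(25a)$, where $q'=\mathbb P[D\ge t+2]$.

Now set
$$
\sigma=\tfrac1{20}\min\{1,\kappa\sqrt k\,N^{-1/4}\},\qquad\delta=\frac{2a\eta\sigma^2}k\le\frac b{4\sqrt N}.
$$
In group $t+1$, use $W=\operatorname{diag}(0,ww^\top)$ on the event of probability $\eta$, and $W=a\,e_2e_2^\top$ otherwise. By (4), (5) and $\eta b\ge48a$, the mean is $\operatorname{diag}(0,y,\delta I_k)$ with $y\ge25a+16a\sigma$. Scale it down until its second entry equals $25a+16a\sigma$, and call the result $F_{t+1}$. Then $F_{t+1}\preceq\Delta_{t+1}$.

By (9), after scaling down if necessary, there is a diagonal $G\in\mathcal Z'$ with
$$
G_{22}\le25a+16a\sigma,\qquad G_{11}=f(25a)+b\sigma/10\le b-49a.
$$
Setting $F_d=\operatorname{diag}(G,0)$ for $d\ge t+2$ completes a feasible point. Hence $g(P_\delta)-g(P_0)\ge\pi b\sigma/10$.

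Finally, $0.475b\le\bar x\le b/2$. So $\bar x-\delta\ge a$, and (6) bounds the total variation by $1/2$. Again $M_{11}$ does not depend on $\delta$. Since $k\ge m/3$, part (i) follows.

*Proof of part (ii).* Let $n=\pi N/2$. By Chernoff's bound, the probability that some group has fewer than $n$ observations is at most $\pi^{-1}e^{-\pi N/8}\le CN^{-1/2}$. We always have $|\hat\ell-\ell|\le b-a$ and $|\hat\theta-\theta|\le2b$, so this event contributes no more than the claimed bounds. We work on its complement. Given the treatments, the outcomes in group $d$ are independent draws from $\mu_d$.

The variable $u^\top Yu$ lies in $[a,b]$, so $\mathbb E|\hat\ell-\ell|\le C(b-a)/\sqrt N$. By Proposition 1(i), $0\le\theta-\ell\le(1-4/\kappa)_+b$. This proves the first bound.

For the second, note that $\mathbb E|u^\top(\hat M-M)u|\le b/\sqrt N$. The number $\hat g$ is the value of (2) with $\hat p_d$, the empirical laws $\hat\mu_d$, and $\hat\Delta_d=(\hat M_d-\hat M_{d-1})_+$. We replace these three inputs one at a time.

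Replacing the weights changes the value by at most $b\sum_d|\hat p_d-p_d|$. This has mean at most $Cb/\sqrt N$.

The map $A\mapsto A_+$ is the Frobenius projection onto the positive semidefinite cone, which contains $\Delta_d$. Hence, given the treatments,
$$
\mathbb E\|\hat\Delta_d-\Delta_d\|_1\le\sqrt m\;\mathbb E\|\hat M_d-\hat M_{d-1}-\Delta_d\|_F\le\frac{2bm}{\sqrt n}.
$$
By Lemma B.1 below and Jensen's inequality, replacing the $\Delta_d$ changes the value by at most $Cb\kappa^{j/2}(m^2/N)^{1/4}$ in mean.

It remains to replace the laws. Let $C_0$ be the constant in Lemma B.2 below, and put
$$
\gamma=L\sqrt\kappa\,(m^2/n)^{1/4},\qquad L^4=3(C_0+1).
$$
Every value of (2) lies in $[0,b]$, so we may assume $\gamma\le1$. We have $n\gamma^2/(3\kappa)=(C_0+1)m^2\kappa/\gamma^2$ and $\log(2\kappa/\gamma)\le\kappa/\gamma^2$. The inclusions of Lemma B.2 therefore fail in a given group with probability at most $2\exp(-\gamma^{-2})\le2\gamma$.

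When the inclusions hold in every group, multiplication by $(1-\gamma)^9$ maps the feasible set of either program into that of the other. The two values then differ by at most $9\gamma b$. The mean change is thus at most $C\gamma b$, which completes the proof. ∎

**Lemma B.1.** *Let the weights $p_d\ge0$ sum to at most one, and let each $\mu_d$ be supported on $[aI,bI]$. Let $g$ and $g'$ be the values of (2) for arbitrary positive semidefinite matrices $(\Delta_d)$ and $(\Delta_d')$. Put $z=(a^{-1}\sum_{d>t}\|\Delta_d-\Delta_d'\|_1)^{1/2}$. Then*
$$
|g-g'|\le5b\,\kappa^{(j-1)/2}z.
$$

**Proof.** We move all the means first and restore individual feasibility only once, at the end. This keeps the errors from compounding across treatment levels.

*Step 1 (The Bures distance).* For $F,G\succeq0$, put
$$
\beta(F,G)^2=\operatorname{tr}F+\operatorname{tr}G-2\|G^{1/2}F^{1/2}\|_1;
$$
see Bhatia, Jain and Lim (2019). By polar decomposition, $\beta(VV^\top,V'V'^\top)\le\|V-V'\|_F$ for any two matrices of the same size with $m$ rows. Equality holds for $V=F^{1/2}$ and $V'=G^{1/2}O$ with a suitable orthogonal $O$. We call such a pair optimal. Placing two optimal pairs side by side gives
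$$
\beta(F+H,F'+H')^2\le\beta(F,F')^2+\beta(H,H')^2.\tag{10}
$$
The inequality $\|F^{1/2}-G^{1/2}\|_F^2\le\|F-G\|_1$ of Powers and Størmer (1970) gives $\beta(F,G)^2\le\|F-G\|_1$.

We need one more property. If $0\preceq F\preceq H$ and $H'\succeq0$, there is a matrix $F'$ with
$$
0\preceq F'\preceq H',\qquad\beta(F,F')\le\beta(H,H').\tag{11}
$$
Indeed, take an optimal pair $(V,V')$ for $(H,H')$ and write $F=VBV^\top$ with $0\preceq B\preceq I$. Then $F'=V'BV'^\top$ works, because $\|(V-V')B^{1/2}\|_F\le\|V-V'\|_F$.

*Step 2 (Moving the means).* Let $(F_d)$ attain $g$. Start from $F_t'=0$, and apply (11) successively with $H=F_{d-1}+\Delta_d$ and $H'=F_{d-1}'+\Delta_d'$. Together with (10), this gives
$$
0\preceq F_d'\preceq F_{d-1}'+\Delta_d',\qquad\beta(F_d,F_d')^2\le\beta(F_{d-1},F_{d-1}')^2+\|\Delta_d-\Delta_d'\|_1.
$$
So $\beta(F_d,F_d')\le\sqrt a\,z$ for every $d$. Fix $d$ and an optimal pair $(V,V')$ for $(F_d,F_d')$, with $V=F_d^{1/2}$. Since $F_d\preceq bI$,
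$$
u^\top F_d'u\ge\|V^\top u\|^2-2\|V^\top u\|\,\|V-V'\|_F\ge u^\top F_du-2bz.\tag{12}
$$

*Step 3 (Moving the individual effects).* Write $F_d=\mathbb E[W]$ with $0\preceq W\preceq Y$ and $Y\sim\mu_d$. The range of $W$ lies almost surely in that of $F_d$. Let $V^+$ be the Moore–Penrose inverse of $V$, and let $\Pi$ project onto the kernel of $F_d$. The random $m\times2m$ matrix $Q=[\,V^+W^{1/2},\ \Pi\,]$ satisfies
$$
\mathbb E[QQ^\top]=I,\qquad VQ=[\,W^{1/2},\ 0\,].
$$
Put $W'=V'QQ^\top V'^\top$ and $\zeta=\|(V'-V)Q\|_F/\sqrt a$. Then $\mathbb E[W']=F_d'$ and $\mathbb E[\zeta^2]\le z^2$. For every vector $y$,
$$
\sqrt{y^\top W'y}\le\sqrt{y^\top Wy}+\zeta\sqrt a\,\|y\|\le(1+\zeta)\sqrt{y^\top Yy}.
$$
Thus $0\preceq W'\preceq(1+\zeta)^2Y$.

*Step 4 (Restoring feasibility).* By Minkowski's inequality and (1), every symmetric $A$ satisfies
$$
\operatorname{tr}(AF_d')\le\mathbb E[(1+\zeta)^2\phi_A(Y)]\le(1+\sqrt\kappa\,z)^2h_{\mu_d}(A).
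$$
Put $\lambda=(1+\sqrt\kappa\,z)^{-2}\ge1-2\sqrt\kappa\,z$. Then $\lambda F_d'\in\mathcal Z(\mu_d)$ for every $d$, so $(\lambda F_d')$ is feasible for $(\Delta_d')$. By (12) and $g\le b$,
$$
g'\ge\lambda(g-2bz)\ge g-4b\sqrt\kappa\,z.
$$

If $j=1$, there is only one index $d$, and a common factor is not needed. We may assume $z\le1$. The matrix $F''=\mathbb E[W'/(1+\zeta)^2]$ lies in $\mathcal Z(\mu_d)$, and $F''\preceq F_d'\preceq\Delta_d'$. Moreover,
$$
F_d'-F''\preceq\mathbb E[(2\zeta+\zeta^2)Y]\preceq3bz\,I.
$$
Together with (12), this gives $g'\ge g-5bz$. Exchanging $(\Delta_d)$ and $(\Delta_d')$ completes the proof. ∎

**Lemma B.2.** *There is an absolute constant $C_0$ with the following property. Let $\hat\mu$ be the empirical law of at least $n$ independent draws from a law $\mu$ on $[aI,bI]$, and let $0<\gamma\le1$. With probability at least $1-2\exp\{C_0m^2\log(2\kappa/\gamma)-n\gamma^2/(3\kappa)\}$,*
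$$
(1-\gamma)^9\mathcal Z(\mu)\subseteq\mathcal Z(\hat\mu)\qquad\text{and}\qquad(1-\gamma)^9\mathcal Z(\hat\mu)\subseteq\mathcal Z(\mu).
$$

**Proof.** We compare support functions. Both vanish if $A_+=0$, so normalize $\operatorname{tr}A_+=1$. Then $a\le\phi_A\le b$ on $[aI,bI]$ by (1). We approximate $\phi_A$ multiplicatively on this interval. Eigenvalues and eigenvectors are discretized separately, which avoids a factor $\log m$.

*Step 1 (Truncation).* Let $R=\kappa/\gamma^2$. Obtain $A_1$ from $A$ by raising all eigenvalues below $-R$ to $-R$, and let $\Pi$ project onto the corresponding eigenvectors. Let $W$ attain $\phi_{A_1}(Y)$. Then
$$
0\le\operatorname{tr}(A_1W)\le b-R\operatorname{tr}(\Pi W),
$$
so $\Pi W\Pi\preceq a\gamma^2I$. By the triangle inequality, $W'=(I-\Pi)W(I-\Pi)$ satisfies $W'\preceq(1+\gamma)^2Y$. Also $\operatorname{tr}(AW')=\operatorname{tr}(A_1W)+R\operatorname{tr}(\Pi W)$. Hence
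$$
\phi_A\le\phi_{A_1}\le(1+\gamma)^2\phi_A.
$$

*Step 2 (Eigenvalues).* The eigenvalues of $A_1$ lie in $[-R,1]$. Round them up to multiples of $\gamma/(\kappa m)$, obtaining $A_2=O\Lambda O^\top$ with $O$ orthogonal and $\Lambda$ diagonal. Since $\operatorname{tr}W\le mb$ whenever $0\preceq W\preceq Y$,
$$
\phi_{A_1}\le\phi_{A_2}\le\phi_{A_1}+\gamma a\le(1+\gamma)\phi_{A_1}.
$$
There are at most $(4m\kappa^2/\gamma^3)^m$ possible matrices $\Lambda$.

*Step 3 (Eigenvectors).* By the volume bound, the orthogonal group has a $\gamma/(2\kappa)$-net in operator norm with at most $(1+4\kappa/\gamma)^{m^2}$ elements. Let $O'$ be a net point nearest to $O$, and put $A_3=O'\Lambda O'^\top$. The matrices $O^\top YO$ and $O'^\top YO'$ differ by at most $\gamma a$ in operator norm, so each is at most $1+\gamma$ times the other. Since $\phi_{A_2}(Y)=\phi_\Lambda(O^\top YO)$, the same holds for $\phi_{A_2}$ and $\phi_{A_3}$.

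*Step 4 (Concentration).* The matrices $A_3$ range over a fixed set of cardinality at most $\exp\{C_0m^2\log(2\kappa/\gamma)\}$. The ratio $\phi_{A_3}/\phi_A$ lies between $(1+\gamma)^{-4}$ and $(1+\gamma)^4$. By (1), $0\le\phi_{A_3}(Y)\le\kappa h_\mu(A_3)$, so the multiplicative Chernoff bound gives
$$
\mathbb P\big[|h_{\hat\mu}(A_3)-h_\mu(A_3)|>\gamma h_\mu(A_3)\big]\le2e^{-n\gamma^2/(3\kappa)}.
$$
Outside the union of these events, every $A$ satisfies
$$
(1-\gamma)(1+\gamma)^{-8}h_\mu(A)\le h_{\hat\mu}(A)\le(1+\gamma)^9h_\mu(A).
$$
Both inclusions follow from $(1+\gamma)^{-1}\ge1-\gamma$. ∎

**Proof of Proposition 3.** Use the family (8) with $k=m-1\ge2$ and $\delta=b/(2k)$. This choice is admissible because $b/2-\delta\ge b/4>a$. Both $P_\delta$ and $P^*=P_0$ have $\ell=a$.

In (4) with $x=b/2$, choose $\sigma$ to maximize $w_1$. Then $w_1^2=(ab+\tau^2)/x=a+b/2$, and the lower block of $\mathbb E[ww^\top]$ is at most $\delta I_k$. Scaling down gives a feasible point of (2) under $P_\delta$ with $(F_d)_{11}=b/2$ for all $d>t$. So $g(P_\delta)=\bar g(P_\delta)$.

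By Lemma A.1, some admissible model with observed law $P_\delta$ has $u^\top\mathbb E[Y(t)]u=a$. Hence $\mathbb P_{P_\delta}[\hat L\le a]\ge1-\alpha$. By (6), $\operatorname{TV}(P_\delta^N,P_0^N)\le\sqrt N/k$, and the claim follows. ∎

## References

Anderson, W. N. (1971). Shorted operators. *SIAM Journal on Applied Mathematics*, 20, 520–525.

Aubrun, G. and Lancien, C. (2016). Zonoids and sparsification of quantum measurements. *Positivity*, 20, 1–23.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica*, 79, 1785–1821.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37, 165–191.

Kadison, R. V. (1951). Order properties of bounded self-adjoint operators. *Proceedings of the American Mathematical Society*, 2, 505–510.

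Kurisu, D., Okamoto, Y. and Otsu, T. (2026). Monotone response for random objects. arXiv:2608.00772.

Manski, C. F. (1997). Monotone treatment response. *Econometrica*, 65, 1311–1334.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. *Econometrica*, 68, 997–1010.

Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, 40, 89–93.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Powers, R. T. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1–33.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10, 1228–1248.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.
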